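# On the Privacy Risks of Explaining Wide ReLU Networks That Do Not Overfit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership inference from model explanations is usually seen as a symptom of overfitting. We show that it can have a separate cause. We study bias-free ReLU networks of any fixed depth in the infinite-width kernel limit. They are trained from a secret random initialization by gradient descent on the squared loss, with separated unit inputs and Gaussian label noise. Let $\gamma$ be the total step size given to one record; the generalization gap is $O(\gamma)$.

Even as $\gamma\to0$, two gradient explanations decide membership almost perfectly, provided the output noise satisfies $\nu\ll\gamma$. With the same noise, an attacker who sees predictions and losses needs $\Omega(\nu^2/\gamma^6)$ queries. SmoothGrad and Gaussian LIME need no output noise: at a suitable vanishing radius, and for small enough $\gamma$, they withstand exponentially many adaptive queries in the dimension. For sufficiently early stopping, the prediction bound is tight and the critical smoothing radius is $\gamma^2$ up to a logarithmic factor. We also extend the two-query attack to one-hidden-layer networks of polynomial width, with the hidden layer trained by SGD on any Lipschitz loss.

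## 1 Introduction

A service that explains its predictions releases more about its model than one that only predicts. Since the model is built from personal records, the explanations may also release more about those records.

Shokri, Strobel, and Zick (2021) began the study of this risk. They found that gradient explanations can reveal whether a point was used in training. The attack failed on models that did not overfit, and they saw no evidence that an explanation adds anything to the loss. Attacks on SmoothGrad and LIME failed altogether. They conjectured that these methods are safe, and attributed this to sampling away from the data distribution, which harms fidelity.

These findings suggest that good generalization protects against explanations, and that further protection costs explanation quality. We ask: **can explanations expose the training set of a model that does not overfit, and if so, how much fidelity must be given up to stop them?**

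**Our Contributions.** We answer both questions for infinitely wide ReLU networks, in the regression setting of Section 2. Each record leaves a conical tip in the trained function, across which the gradient jumps. The jump is small, but it does not shrink as the attacker looks closer, while everything else does. Conversely, we prove that initialization and label noise mask everything about a record except this tip.

This gives the following bounds on the attacker's advantage. Here $Q$ counts queries (sampled points, in the last row), $d$ is the dimension, and $\Lambda$ is logarithmic in the parameters. The last two rows assume that the $n$ inputs are $\gamma\sqrt{\ln n}$-separated.

| Interface | Advantage |
|---|---|
| Gradients with noise $\nu\ll\gamma$ (Theorem 3.2) | $1-o(1)$ with $Q=2$ |
| Predictions and losses with noise $\nu$ (Theorem 4.2) | $O(\sqrt\gamma+\gamma(Q/\nu^2)^{1/6})$ |
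| Exact SmoothGrad or Gaussian LIME of radius $\sigma$ (Theorem 5.1) | $O(\Lambda^{1/4}(\sqrt\gamma+\gamma/\sqrt\sigma)+Q(Q+n)e^{-d/2})$ |

For example, take $n=d^5$ uniformly random inputs, $\gamma=d^{-3}$ and $\nu=d^{-4}$. Two gradients decide membership, whereas $\Theta(d^{10})$ predictions are needed. SmoothGrad with $\sigma=d^{-3}$ withstands $e^{d/5}$ samples, and at a typical point it changes each attribution by only $O(1/d)$ in expectation. In this setting, explanations leak far more than the loss, yet the leak can be removed at vanishing cost in fidelity.

We also identify two limits of the leak. With one hidden layer and a smooth activation, it disappears (Proposition 4.3). On uniformly random high-dimensional inputs, it lets the attacker confirm a suspected record but not discover an unknown one (Proposition 4.4).

## 2 Background and Preliminaries

Inputs are unit vectors in $\mathbb R^d$, with $d\ge2$. Functions on the sphere are extended to $\mathbb R^d$ by positive homogeneity, as bias-free ReLU networks are. Let
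$$S(p,x)=\sqrt{1-\langle p,x\rangle^2}.$$
The inputs $x_1,\dots,x_n$, with $n\ge3$, are arbitrary and **$\Delta$-separated**: $S(x_j,x_{j'})\ge\Delta>0$ for $j\ne j'$. The labels are $y_j=f^*(x_j)+\xi_j$, where $|f^*|\le1$ and the $\xi_j$ are independent standard Gaussians. Positive constants $c,C$ depend only on the depth.

### 2.1 Wide Networks

We use the standard infinite-width limit of a network with $L$ hidden layers (Jacot, Gabriel, and Hongler 2018; Lee et al. 2019). Set $\Sigma_0(t)=\Theta_0(t)=t$ and
$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi},\qquad \Sigma_\ell=\kappa(\Sigma_{\ell-1}),\qquad \Theta_\ell=\Sigma_\ell+\Theta_{\ell-1}\,\kappa'(\Sigma_{\ell-1}).$$
Write $\Sigma=\Sigma_L=\sum_k s_kt^k$ and $\Theta=\Theta_L=\sum_k\theta_kt^k$, so that $\Sigma(1)=1$ and $\Theta(1)=L+1$. Let $\Theta_x(p)=\Theta(\langle p,x\rangle)$.

**Lemma 2.1.** *The coefficients are nonnegative and satisfy*
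$$ks_k\le\theta_k\le C(k+1)^{-3/2},\qquad \theta_k\le C(k+1)s_k .$$
*For even $k$, also $s_k\ge c(k+1)^{-5/2}$.*

*Proof.* Chen and Xu (2021) prove that $\theta_k=O(k^{-3/2})$ at every fixed depth. Since $\kappa'=\frac12+\frac1\pi\arcsin$, the series of $\kappa$ consists of $t/2$ and positive even terms with coefficients of order $(k+1)^{-5/2}$. Coefficientwise, this gives $\Sigma_\ell\ge\Sigma_{\ell-1}/2$, and the chain rule gives $\Theta\ge t\Sigma'$.

It remains to show $\theta_k\le C(k+1)s_k$. For $L=1$ we have $\theta_k=(k+1)s_k$. For $L\ge2$, the coefficientwise bound $\Sigma_2\ge\kappa^2/(2\pi)$ gives $s_k\ge c(k+1)^{-5/2}$ for odd $k$ too. ∎

The network at initialization is the Gaussian process
$$f_0(p)=\sum_k\sqrt{s_k}\,\langle Z_k,p^{\otimes k}\rangle,$$
where the tensors $Z_k$ have independent standard Gaussian entries. We take a version that is $C^1$ on the sphere, which exists by Lemma 3.1(c) and Kolmogorov's criterion.

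Training on the records in $I\subseteq[n]$ takes $T$ steps
$$f_{t+1}=f_t+\eta\sum_{j\in I}\bigl(y_j-f_t(x_j)\bigr)\Theta_{x_j},\qquad 0<\eta\le\frac1{n\Theta(1)}.$$
We assume $\gamma:=\eta T\le1$. With a constant learning rate on the mean loss, $\gamma$ is of order $T/n$. The trained model is
$$f=f_0+\sum_ja_j\Theta_{x_j},\qquad a_j=0\text{ for }j\notin I.$$

Let $G_I$ be the Gram matrix of $\Theta$ on the training inputs. The residual vectors obey $r_{t+1}=(\mathrm{Id}-\eta G_I)r_t$, where $0\preceq\eta G_I\preceq\mathrm{Id}$. Hence
$$a_I=\eta\sum_{t<T}r_t,\qquad \mathbb E\|r_t\|^2\le3n.\tag{1}$$
The expected gap between the mean squared error on fresh labels at these inputs and on the training labels is
$$\frac2{|I|}\operatorname{tr}\bigl(\mathrm{Id}-(\mathrm{Id}-\eta G_I)^T\bigr)\le2\Theta(1)\gamma.$$
In this sense, the model does not overfit when $\gamma$ is small.

### 2.2 Explanation Interfaces

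The attacker adaptively chooses unit vectors $u$ and has one of three interfaces.

- A **prediction query** returns $f(u)+N(0,\nu^2)$.
- A **gradient query** returns $\nabla f(u)+N(0,\nu^2\mathrm{Id})$.
- A **probe of radius $\sigma\le1$** draws $z=u+\sigma g/\sqrt d$ with $g\sim N(0,\mathrm{Id})$. It returns $z$, $f(z)$ and $\nabla f(z)$ exactly.

The noise is fresh for each query and models limited output precision. SmoothGrad (Smilkov et al. 2017) averages the gradients of several probes. Gaussian LIME (Ribeiro, Singh, and Guestrin 2016) fits a simple model to their values. A guarantee for probes therefore covers both.

### 2.3 The Membership Game

An index $i\in[n]$ and a bit $b$ are drawn uniformly. The model $f=f^b$ is trained on $[n]$ if $b=1$, and on $[n]\setminus\{i\}$ if $b=0$. The attacker's **advantage** is
$$\Pr[\text{output }1\mid b=1]-\Pr[\text{output }1\mid b=0].$$
Our attacks use only $x_i$ and the numerical parameters. Our bounds on the advantage allow the attacker to know $i$, $y_i$, $f^*$ and all inputs. Such an attacker can compute losses and train shadow models. The initialization and the other labels stay secret.

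## 3 Privacy Analysis of Gradient Explanations

For a unit vector $p$ and $t=\langle p,x\rangle$,
$$\nabla\Theta_x(p)=\Theta(t)p+\Theta'(t)(x-tp).\tag{2}$$
At $p=\pm x$ we define the second term to be zero.

To test $x_i$, the attacker picks any unit vector $v\perp x_i$ and a small angle $\delta$. It queries $p_\pm=x_i\cos\delta\pm v\sin\delta$ to measure the **jump**
$$J_\delta(f)=\langle v,\nabla f(p_-)-\nabla f(p_+)\rangle.$$

**Lemma 3.1.** *For unit vectors $p,p',x,w$, the following hold.*

*(a) $\|\nabla\Theta_x(p)-\nabla\Theta_x(p')\|\le C\|p-p'\|/S(p,x)$.*

*(b) There are constants $c_0,\delta_0>0$ with $J_\delta(\Theta_{x_i})\ge c_0$ for all $0<\delta\le\delta_0$.*

*(c) $\mathbb E\langle w,\nabla f_0(p)-\nabla f_0(p')\rangle^2\le C\|p-p'\|$.*

*(d) $\mathbb E\|a\|_1\le2n\gamma$ for either value of $b$. Given $b=1$, $\Pr[|a_i|\le\beta\gamma]\le C\beta$ for all $\beta>0$.*

*Proof.* (a) Write $S=S(p,x)$. Summing the bounds of Lemma 2.1 gives $|\Theta'(t)|\le C/S$ and $|\Theta''(t)|\le C/S^3$. So (2) is bounded by $C$. Its derivative in a unit tangent direction $q$ is
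$$(\Theta-t\Theta')q+\Theta''\,\langle q,x-tp\rangle(x-tp),$$
which has norm at most $C/S$. If $\|p-p'\|\le S/2$, integrate along the arc. Otherwise use boundedness.

(b) By (2),
$$J_\delta(\Theta_{x_i})=2\sin\delta\,\bigl(\Theta'(\cos\delta)\cos\delta-\Theta(\cos\delta)\bigr).$$
Each even $k\in[2,\delta^{-2}]$ contributes at least $ck^{-1/2}$ to $\Theta'(\cos\delta)$. Thus $\Theta'(\cos\delta)\ge c/\delta$, while $\Theta$ is bounded.

(c) On the sphere, the map $p\mapsto\|p\|^{1-k}p^{\otimes k}$ has first directional derivatives of norm at most $\sqrt{k+1}$. Its second derivative in a unit tangent direction $q$ is $(1-k)p^{\otimes k}$ plus twice a sum of $\binom k2$ orthonormal tensors. By homogeneity and polarization, all its second directional derivatives have norm at most $C(k+1)$. The variance is therefore at most
$$C\sum_ks_k\min\bigl\{k+1,\ (k+1)^2\|p-p'\|^2\bigr\}.$$
Use $s_k\le C(k+1)^{-5/2}$ and split the sum at $\|p-p'\|^{-2}$.

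(d) The first claim follows from (1). For the second, $a_i$ is affine in $\xi_i$ with slope
$$\eta\sum_{t<T}\bigl[(\mathrm{Id}-\eta G_{[n]})^t\bigr]_{ii}\ge\eta\sum_{t<T}(1-\eta\Theta(1))^t\ge c\gamma,$$
by Jensen's inequality on the spectrum. Given everything else, $a_i$ is thus Gaussian with standard deviation at least $c\gamma$. ∎

**Theorem 3.2.** *Let $\beta\in(0,1)$ and $\nu\le\beta^2\gamma$. Two gradient queries achieve advantage at least $1-C\beta$.*

*Proof.* We may assume that $\beta$ is below a small constant. Set
$$\delta=\beta^4\min\{\gamma^2,\Delta/n\}.$$
Then $S(p_\pm,x_j)\ge\Delta/2$ for $j\neq i$. By Lemma 3.1(a), (c) and (d), for either value of $b$,
$$\mathbb E\bigl|J_\delta(f)-a_iJ_\delta(\Theta_{x_i})\bigr|\le C\bigl(\sqrt\delta+\delta n\gamma/\Delta\bigr)\le C\beta^2\gamma.\tag{3}$$
Output noise adds at most $C\nu\le C\beta^2\gamma$. By Markov's inequality, the total error is below $c_0\beta\gamma/2$ with probability at least $1-C\beta$.

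Declare membership when the measured jump exceeds $c_0\beta\gamma/2$ in absolute value. If $b=0$, then $a_i=0$. If $b=1$, parts (b) and (d) give $|a_iJ_\delta(\Theta_{x_i})|>c_0\beta\gamma$ with probability at least $1-C\beta$. ∎

The theorem holds in every dimension $d\ge 2$ and for every sample size. For bias-free ReLU networks, Integrated Gradients with the zero baseline equals gradient times input. With exact outputs it admits the same attack, as long as the two queries have no zero coordinate.

### 3.1 Finite Width and Other Losses

Consider the finite network
$$f(u)=\varepsilon\sum_{l=1}^m o_l\max\{\langle w_l,u\rangle,0\},\qquad\varepsilon=\sqrt{2/m}.$$
The $o_l$ are fixed, independent, uniform signs. The $w_l$ start as independent $N(0,\mathrm{Id})$ vectors and are updated by
$$w_l\leftarrow w_l+\varepsilon o_l\sum_jc_{tj}\,\mathbf 1[\langle w_l,x_j\rangle>0]\,x_j .$$
The numbers $c_{tj}$ may depend on anything, subject to $\sum_{t,j}|c_{tj}|\le B$ for a fixed $B\ge1$. This covers SGD on any Lipschitz loss, with arbitrary labels, batches and step sizes. Put $a_j=\sum_tc_{tj}$, which is zero for an unused record.

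**Theorem 3.3.** *Let the inputs be $\Delta$-separated, $m\ge2B^2$ and $0<\delta\le\Delta/4$. For every fixed $i$, the trained finite network satisfies*
$$\mathbb E\Bigl|J_\delta(f)-\frac2\pi a_i\Bigr|\le C\Bigl(\sqrt\delta+\frac{B\delta}\Delta+\frac{nB^2}{\delta\sqrt m}+\frac{\sqrt{nB\ln m}}{m^{1/4}}\Bigr).$$

The proof is in Appendix A. At width $\mathrm{poly}(n,B,1/\Delta,1/\zeta)$, two gradients thus measure $a_i$ to within $\zeta$ in expectation. They detect any given member with $|a_i|\gg\zeta$. For the logistic and hinge losses, the sign of $a_i$ is the record's label, so they reveal that too.

## 4 Analysis of the Source of the Leakage

We now show that the attack has found essentially all that the network reveals about a record. Split $\Theta=\Theta^{\le K}+\Theta^{>K}$ by degree. The **tip** of record $i$ in the model $f^1$ is
$$e_K=a_i\Theta_{x_i}^{>K}.$$
It is concentrated within distance about $K^{-1/2}$ of $\pm x_i$. Let $R^2=\frac1T\sum_{t<T}r_{t,i}^2$, using the residuals of the run with $b=1$. Since $i$ is uniform, (1) and Lemma 2.1 give
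$$\mathbb ER^2\le3,\qquad|a_i|\le\gamma R,\qquad\sup_{\|p\|=1}|e_K(p)|\le C\gamma R/\sqrt K.\tag{4}$$

**Lemma 4.1 (Masking).** *Let $\Delta\ge\gamma\sqrt{\ln n}$ and $K\ge\gamma^{-2}$. The total variation distance between $(i,y_i,f^1-e_K)$ and $(i,y_i,f^0)$ is at most $C\gamma K^{1/4}$.*

The lemma compares entire functions, so it holds against any number of exact queries.

*Proof.* Fix $i$. We alter the initialization and the other labels so that training without record $i$ produces exactly $f^1-e_K$. We then show that the alteration is hard to detect.

*The alteration.* Let $I=[n]\setminus\{i\}$, $G=G_I$ and $q=(\Theta_{x_i}(x_j))_{j\in I}$. Split $q=q^{\le K}+q^{>K}$ by degree. Let $r=(y_j-f_0(x_j))_{j\in I}$, and define
$$P=\eta\sum_{t<T}(\mathrm{Id}-\eta G)^t,\qquad W_t=\eta P^{-1}(\mathrm{Id}-\eta G)^{T-1-t}.$$
Here $P\succeq\eta\,\mathrm{Id}$ is invertible, and $\sum_{t<T}W_t=\mathrm{Id}$.

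Without record $i$, the final coefficients on $I$ are $Pr$. With record $i$, let $A_t$ be its coefficient after $t$ steps, so $A_T=a_i$. The other coefficients follow $\alpha_{t+1}=\alpha_t+\eta(r-G\alpha_t-A_tq)$, and so end at
$$P\Bigl(r-\sum_{t<T}A_tW_tq\Bigr).$$

Make the replacements
$$Z_k\mapsto Z_k+a_i\frac{\theta_k}{\sqrt{s_k}}x_i^{\otimes k}\quad(k\le K),\qquad \xi_I\mapsto\xi_I+a_iq^{\le K}-\sum_{t<T}A_tW_tq.$$
Degrees with $s_k=0$ have $\theta_k=0$ and are skipped. The first replacement adds $a_i\Theta_{x_i}^{\le K}$ to $f_0$. Together they turn $r$ into $r-\sum_tA_tW_tq$. Training on $I$ now yields $f^1-e_K$, and $y_i$ is unchanged.

*Its size.* Write the alteration as $\omega\mapsto\omega+U(\omega)$, where $\omega=(Z,\xi)$. By Lemma 2.1, the squared norm of its $Z$ part is
$$a_i^2\sum_{k\le K}\theta_k^2/s_k\le C\gamma^2R^2\sqrt K.\tag{5}$$
Its $\xi$ part is
$$\sum_{t<T}(A_T-A_t)W_tq-a_iq^{>K}.$$
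The last term has squared norm at most $C\gamma^2R^2ne^{-K\Delta^2}\le C\gamma^2R^2$.

For the sum, Cauchy–Schwarz gives $(A_T-A_t)^2\le\eta(T-t)\gamma R^2$. On an eigenspace of $G$ with eigenvalue $\lambda>0$, the $W_t$ act as probability weights $w_t\propto(1-\eta\lambda)^{T-1-t}$. Under these weights, $T-t$ is a geometric variable conditioned to be at most $T$, so its mean is at most $1/(\eta\lambda)$. By Jensen's inequality,
$$\Bigl(\sum_tw_t(A_T-A_t)\Bigr)^2\le\frac{\gamma R^2}{\lambda}.$$
Since $G_{[n]}$ is positive semidefinite, $q$ lies in the range of $G$ and $q^\top G^+q\le\Theta(1)$. The sum therefore has squared norm at most $\Theta(1)\gamma R^2$. Altogether,
$$\|U\|^2\le C(\gamma+\gamma^2\sqrt K)R^2\le C\gamma^2\sqrt K\,R^2.\tag{6}$$

*Its detectability.* The map $U$ is affine, because training is linear in the initial residuals. It depends on finitely many Gaussian linear functionals of $\omega$ and has finite-dimensional range. Splitting off an independent Gaussian complement, we may take $\omega$ to be finite-dimensional and write $U=M\omega+\mu$. Then $\mathbb E\|U\|^2=\|M\|_F^2+\|\mu\|^2$.

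If $\|M\|_F\le\frac12$, the KL divergence of $\omega+U$ from $\omega$ is
$$\tfrac12\|\mu\|^2+\tfrac12\|M\|_F^2+\operatorname{tr}M-\ln\det(\mathrm{Id}+M)\le\tfrac32\,\mathbb E\|U\|^2.$$
Here we used $|\lambda-\ln(1+\lambda)|\le|\lambda|^2$ for each eigenvalue of $M$, and $\sum|\lambda|^2\le\|M\|_F^2$. By Pinsker's inequality, the total variation distance is at most $2(\mathbb E\|U\|^2)^{1/2}$. This bound is trivial if $\|M\|_F>\frac12$. Finally, average over $i$, using (4) and (6). ∎

### 4.1 The Role of the Interface

A prediction measures the height of the tip, while a gradient measures its slope. The tip emerges from the mask at scale $\gamma^2$, where its slope is of order $\gamma$ but its height is only of order $\gamma^3$.

**Theorem 4.2.** *(a) If $\Delta\ge\gamma\sqrt{\ln n}$ and $\nu>0$, every attacker making $Q$ prediction queries has advantage at most*
$$C\bigl(\sqrt\gamma+\gamma(Q/\nu^2)^{1/6}\bigr).$$

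*(b) If $n\gamma^2\le\Delta$ and $\beta\in(0,1)$, then $O(1+\beta^{-12}\nu^2/\gamma^6)$ prediction queries achieve advantage at least $1-C\beta$.*

*Proof.* (a) Take two fixed functions that differ by at most $s$ on the sphere. By the chain rule, their adaptive transcripts have KL divergence at most $Qs^2/(2\nu^2)$. Apply this to $f^1$ and $f^1-e_K$, conditionally on $i$ and $\omega$. By Pinsker's inequality, (4) and Lemma 4.1, the advantage is at most
$$C\gamma\Bigl(K^{1/4}+\frac{\sqrt Q}{\nu\sqrt K}\Bigr).$$
Choose $K=\lceil\max\{\gamma^{-2},(Q/\nu^2)^{2/3}\}\rceil$.

(b) Let $\delta=\beta^4\gamma^2$. By homogeneity,
$$\frac{2f(x_i)-f(x_i+\delta v)-f(x_i-\delta v)}{\delta}=\frac1\delta\int_0^\delta J_{\arctan s}(f)\,ds.$$
Lemma 3.1(b) and (3) hold for every angle in this average. Querying each of the three normalized points $N$ times estimates the left side with expected error at most $C\nu/(\delta\sqrt N)$. This is at most $C\beta^2\gamma$ once $N\ge\beta^{-12}\nu^2/\gamma^6$. Conclude as in Theorem 3.2. ∎

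The separation between the two interfaces is thus a matter of precision: with exact outputs, three predictions suffice.

### 4.2 The Role of the Activation

Most networks tested by Shokri et al. used $\tanh$. For smooth activations and one hidden layer, good generalization does protect the data. With activation $\phi$, the covariance of $f_0$ and the tangent kernel on $\mathbb R^d$ are
$$\Sigma(u,x)=\mathbb E\,\phi(\langle w,u\rangle)\phi(\langle w,x\rangle),\qquad \Theta_x(u)=\Sigma(u,x)+\langle u,x\rangle\,\mathbb E\,\phi'(\langle w,u\rangle)\phi'(\langle w,x\rangle),$$
where $w\sim N(0,\mathrm{Id})$.

**Proposition 4.3.** *Let $\phi$ have bounded first and second derivatives, and train as in Section 2 with these kernels. An attacker who sees all of $f$ on $\mathbb R^d$ has advantage at most $C_\phi\sqrt\gamma$.*

*Proof.* Let $\psi(s)=\phi(s)+s\phi'(s)-\phi''(s)$. For unit $x$, Gaussian integration by parts gives
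$$\Theta_x(u)=\mathbb E\,\phi(\langle w,u\rangle)\,\psi(\langle w,x\rangle).$$
Represent $f_0(u)$ by pairing independent standard Gaussians with the coordinates of $\phi(\langle\cdot,u\rangle)$ in an orthonormal basis of Gaussian $L^2$. Adding all of $a_i\Theta_{x_i}$ to $f_0$ is then a shift of squared norm $a_i^2\,\mathbb E\psi^2\le C_\phi\gamma^2R^2$. Repeat the proof of Lemma 4.1 with this bound in place of (5). There is no tip, and $\mathbb E\|U\|^2\le C_\phi\gamma$. ∎

### 4.3 Dataset Reconstruction

We return to ReLU networks. To exploit a tip, the attacker must already know where it is.

**Proposition 4.4.** *Let the inputs be independent and uniform on the sphere, with $\gamma^2\ln n\le\frac34$ and $\nu>0$. Train on all records. Suppose an attacker is given every input except $x_i$, makes $Q$ gradient queries, and outputs a unit vector $\hat x$. Then*
$$\Pr\bigl[|\langle\hat x,x_i\rangle|>\tfrac12\bigr]\le C\Bigl(\sqrt\gamma+\frac{\sqrt Q}{\nu}\,2^{-1/\gamma^2}+(Q+n^2)e^{-d/8}\Bigr).$$

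*Proof.* A uniform unit vector has absolute inner product above $\frac12$ with a fixed one with probability at most $2e^{-d/8}$. So the separation needed for Lemma 4.1 fails with probability at most $n^2e^{-d/8}$.

Treat $\hat x$ as a last query, and stop at the first query $u$ with $|\langle u,x_i\rangle|>\frac12$. The model $f^0$ is independent of $x_i$. Against it, we stop with probability at most $2(Q+1)e^{-d/8}$.

Take $K=\lceil\gamma^{-2}\rceil$. By Lemma 4.1, passing to $f^1-e_K$ changes this probability by at most $C\sqrt\gamma$. Every query answered before stopping has $\|\nabla e_K(u)\|\le C\gamma R\,2^{-K}$. As in Theorem 4.2(a), restoring $e_K$ changes the probability by at most $C\sqrt Q\,2^{-K}/\nu$. ∎

## 5 Privacy Analysis of Smoothed Explanations

One might expect an attacker to defeat random perturbations by averaging. In high dimension, however, a probe almost never lands near any prescribed point, so the tip goes unobserved.

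**Theorem 5.1.** *Let $\Delta\ge\gamma\sqrt{\ln n}$ and $0<\sigma\le1$. Put $\rho=\min\{\gamma,\sigma/12\}$ and $\Lambda=\ln(Qnd/\rho)$. Every attacker whose access to the model consists of $Q$ adaptive probes of radius $\sigma$ has advantage at most*
$$C\Lambda^{1/4}\Bigl(\sqrt\gamma+\frac\gamma{\sqrt\sigma}\Bigr)+Q(Q+n)e^{-(d-1)/2}.$$

*Proof.* Let $k$ be the least even integer with $k\ge20\Lambda/\rho^2$, and let $K=k-1$. By Lemma 4.1, replacing $f^0$ with $f^1-e_K$ costs at most the first term. It remains to compare $f^1-e_K$ with $f^1$. The answers are exact, so we use the tensor $Z_k$ as a source of noise.

*Probes stay apart.* Stop before answering a probe whose direction $p=z/\|z\|$ has $S(p,p')<\rho$, where $p'$ is an input or the direction of an earlier probe.

Except with probability $e^{-d/2}$, we have $\|g\|\le2\sqrt d$ and hence $\|z\|\le3$. In that case $S(p,p')<\rho$ forces the projection of $z$ onto $p'^\perp$ to have norm at most $\sigma/4$. By Anderson's inequality and a Chernoff bound, this has probability at most
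$$\Pr[\chi^2_{d-1}\le d/16]\le(e^{7/8}/8)^{(d-1)/2}\le e^{-(d-1)/2}.$$
A union bound shows that stopping costs at most the second term.

*Separated answers remain random.* Condition on $i$, on $\xi$, on all tensors other than $Z_k$, and on the values $\langle Z_k,x_j^{\otimes k}\rangle$ for $j\in[n]$. This fixes the training coefficients and $e_K$.

The answer at $p$ is equivalent to $f(p)$ together with $d-1$ derivatives in orthonormal tangent directions, each scaled by $k^{-1/2}$. The random parts of these numbers are $\sqrt{s_k}$ times the inner products of $Z_k$ with $d$ orthonormal tensors: $p^{\otimes k}$ and its scaled tangent derivatives.

Collect these tensors over the answered probes, together with the $x_j^{\otimes k}$. All the underlying points are $\rho$-separated, since $\Delta\ge\rho$. Differentiating $\langle p,p'\rangle^k$ shows that tensors from different points have absolute inner product at most
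$$k\,e^{-(k-2)\rho^2/2}\le\frac1{2(Qd+n)}.$$
Their Gram matrix is therefore at least $\frac12\mathrm{Id}$, and so are its Schur complements. For any such list of probe locations, the conditional covariance $V$ of the answers thus satisfies $V\succeq\frac{s_k}2\mathrm{Id}$.

*The tip is negligible.* At each answered probe,
$$\|\nabla e_K(p)\|\le|a_i|\sum_{j>K}(j+1)\theta_j\,e^{-(j-1)\rho^2/2}\le C\gamma R\rho^{-2}e^{-K\rho^2/2}.$$
Let $\mathbf e$ be the vector by which $e_K$ shifts all the answers. Apply the chain rule for KL divergence to the stopped transcript. Along each realized list of locations, the conditional Gaussian divergences sum to $\frac12\mathbf e^\top V^{-1}\mathbf e$. Since $s_k\ge ck^{-5/2}$, the divergence is at most
$$CQk^{5/2}\gamma^2R^2\rho^{-4}e^{-K\rho^2}\le C\gamma^2R^2.$$
Pinsker's inequality and (4) bound the remaining cost by $C\gamma$, which the first term absorbs. ∎

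### 5.1 The Trade-off with Fidelity

Let $\Phi_\sigma(u)$ denote SmoothGrad of radius $\sigma$, with any fixed number of samples.

**Proposition 5.2.** *(a) If $S(u,x_j)\ge\Delta/2$ for all $j$, then for every unit vector $w$,*
$$\mathbb E|\langle w,\Phi_\sigma(u)-\nabla f(u)\rangle|\le C\bigl(\sqrt\sigma+\sigma n\gamma/\Delta\bigr).$$

*(b) If $n\gamma^2\le\Delta$ and $\sigma\le\beta^6\gamma^2$ for some $\beta\in(0,1)$, two SmoothGrad explanations achieve advantage at least $1-C\beta$.*

*Proof.* A probe's direction $p$ satisfies $\mathbb E\|p-u\|\le2\sigma$, and $\nabla f(z)=\nabla f(p)$. So (a) follows from Lemma 3.1(a), (c) and (d).

For (b), run the attack of Theorem 3.2, in which now $\delta=\beta^4\gamma^2$. By the same estimates, smoothing changes the statistic in expectation by at most
$$C\bigl(\sqrt\sigma+\sigma n\gamma/\Delta+\gamma\sigma/\delta\bigr)\le C\beta^2\gamma.$$
The last term comes from record $i$ itself. The attack tolerates an error of this size. ∎

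Suppose that $\Delta\ge\max\{n\gamma^2,\gamma\sqrt{\ln n}\}$, that $Q,n\le e^{d/5}$, and that $d\to\infty$ with $\gamma^2\Lambda\to0$. Then SmoothGrad leaks membership almost perfectly when $\sigma\ll\gamma^2$, and has vanishing leakage when $\sigma\gg\gamma^2\sqrt\Lambda$. The error in part (a) vanishes whenever $\sigma\ll\gamma$. Every radius with
$$\gamma^2\sqrt\Lambda\ll\sigma\ll\gamma$$
is therefore both safe and faithful.

## 6 Broader Impact

An audit based on the generalization gap or the loss can pass a model whose explanations identify almost all of its members. Our analysis suggests adding the two-query jump test to such audits. It also points to two mitigations: smooth activations, and a small random perturbation of every query. The perturbation must cover precise predictions as well as explanations.

These guarantees have limits. They bound average membership advantage and are not differential privacy. They require infinite width, the squared loss, Gaussian label noise, a secret initialization and small $\gamma$. In particular, they do not settle the conjecture of Shokri et al. for heavily overfitted models. At finite width, enough queries may reveal the weights, so the exponential bounds should not be expected to persist. The width in Theorem 3.3 is polynomial but large, and we report no experiments.

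## 7 Related Work and Conclusions

Yeom et al. (2018) relate membership leakage to overfitting, and construct a deliberately malicious learner that leaks without it. Sablayrolles et al. (2019) show that the loss is an optimal signal under a posterior-sampling model of training. Our separation holds for ordinary gradient descent. Liu et al. (2024) and Huang, Pawelczyk, and Lakkaraju (2024) develop stronger empirical attacks on explanations, and Oksuz, Halimi, and Ayday (2026) survey the area. The input-curvature attack of Ravikumar, Soufleri, and Roy (2024) is the closest in spirit to the jump test.

Smorodinsky, Vardi, and Safran (2024) prove attacks on shallow networks that satisfy margin optimality conditions, for univariate or nearly orthogonal data. Milli et al. (2019) use gradient jumps to recover a network's weights. Loo et al. (2024) reconstruct data from the parameter changes of wide networks, and Tansley et al. (2026) give finite-width recovery guarantees. Barzilai et al. (2025) show that about $nd$ exact queries determine the training set of a kernel machine, allowing kernels with isolated singularities. Their predictor has no random initial function, which is what hides the records in Proposition 4.4.

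Several of our ingredients are known. The singularity of the ReLU tangent kernel was studied by Geifman et al. (2020), Chen and Xu (2021), and Bietti and Bach (2021). Hall, Rinaldo, and Wasserman (2013) obtain privacy by adding a Gaussian process to a function. Lemma 4.1 builds on their idea, but uses only randomness that training already contains. Appendix A uses the stability of activation patterns, as in Du et al. (2019).

In the setting studied here, gradient explanations carry a privacy risk that is independent of overfitting, and smoothing removes it at vanishing cost in fidelity. The main open question is how much of the tip survives when the network learns features.

## A Analysis of the Attack at Finite Width

*Proof of Theorem 3.3.* Let $w_l$ denote the initial weights and $w_l+b_l$ the final ones. Every weight stays within $h=\varepsilon B\le1$ of its starting point. Note that $m\varepsilon h=2B$. For $a\in\mathbb R^n$, define
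$$u_a(w)=\sum_ja_j\mathbf 1[\langle w,x_j\rangle>0]\,x_j.$$
If $|\langle w_l,x_j\rangle|>h$ for all $j$, the neuron never changes activation on an input, so $b_l=\varepsilon o_lu_a(w_l)$.

Fix $p\in\{p_+,p_-\}$ and put $t_j=\langle p,x_j\rangle$. We have $S(p,x_j)\ge\delta/2$ for all $j$. Write $\langle v,\nabla f(p)-\nabla f_0(p)\rangle=D_1+D_2$, where
$$D_1=\varepsilon\sum_lo_l\langle b_l,v\rangle\,\mathbf 1[\langle w_l+b_l,p\rangle>0],$$
$$D_2=\varepsilon\sum_lo_l\langle w_l,v\rangle\bigl(\mathbf 1[\langle w_l+b_l,p\rangle>0]-\mathbf 1[\langle w_l,p\rangle>0]\bigr).$$
Below, $O(\cdot)$ bounds an expected absolute error.

*The term $D_1$.* Call a neuron exceptional if $|\langle w_l,z\rangle|\le h$ for some $z\in\{p,x_1,\dots,x_n\}$. This has probability at most $(n+1)h$. Any other neuron contributes
$$\varepsilon^2\langle u_a(w_l),v\rangle\,\mathbf 1[\langle w_l,p\rangle>0],$$
and an exceptional one differs from this by at most $2\varepsilon h$.

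The averages $\frac2m\sum_l\mathbf 1[\langle w_l,x_j\rangle>0,\ \langle w_l,p\rangle>0]$ have means $\kappa'(t_j)$. Their largest deviation is $O(\sqrt{n/m})$. Hence
$$D_1=\sum_ja_j\kappa'(t_j)\langle x_j,v\rangle+O(nBh).$$

*The term $D_2$.* Write $w_l=\zeta_lp+\bar w_l$ with $\bar w_l\perp p$. Only neurons with $|\zeta_l|\le h$ contribute. If such a neuron has $|\langle\bar w_l,x_j\rangle|>2h$ for all $j$, then $b_l=\varepsilon o_lu_a(\bar w_l)$.

For each $j$, the event that $|\zeta_l|\le h$ and $|\langle\bar w_l,x_j\rangle|\le2h$ has probability at most $Ch^2/\delta$. Given this event, $|\langle\bar w_l,v\rangle|$ has bounded mean. Replacing $\langle w_l,v\rangle$ by $\langle\bar w_l,v\rangle$ costs $O(m\varepsilon h^2)$. Thus $D_2=Y(a)+O(nBh/\delta)$, where
$$Y(a)=\varepsilon\sum_lo_l\langle\bar w_l,v\rangle\Bigl(\mathbf 1\bigl[\zeta_l+\varepsilon o_l\langle u_a(\bar w_l),p\rangle>0\bigr]-\mathbf 1[\zeta_l>0]\Bigr).$$

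Now let $a$ be deterministic with $\|a\|_1\le B$. Integrate first over $\zeta_l$ and then over $\bar w_l$, using
$$\Pr[\zeta_l>-s]=\frac12+\frac s{\sqrt{2\pi}}+O(|s|^3),\qquad \mathbb E\,\langle\bar w_l,v\rangle\mathbf 1[\langle\bar w_l,x_j\rangle>0]=\frac{\langle v,x_j-t_jp\rangle}{\sqrt{2\pi(1-t_j^2)}}.$$
Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, this gives
$$\mathbb EY(a)=\sum_ja_jt_j\kappa''(t_j)\langle v,x_j-t_jp\rangle+O(Bh^2).$$

The actual $a$ depends on the weights, so we need a uniform bound. The indicators in $Y$ are $m$ halfspaces in the variable $a$, and take at most $(m+1)^n$ joint values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\sup_{\|a\|_1\le B}|Y(a)-\mathbb EY(a)|\le C\sqrt{n\ln m}\,\Bigl(\mathbb E\,\varepsilon^2\sum_l\langle\bar w_l,v\rangle^2\mathbf 1[|\zeta_l|\le h]\Bigr)^{1/2}\le C\sqrt{nh\ln m}.$$

*Conclusion.* Let $\Psi(t)=t\kappa'(t)$. Formula (2) for $\Psi$ reads
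$$\nabla\Psi_x(p)=\kappa'(t)x+t\kappa''(t)(x-tp),$$
which matches the main terms of $D_1+D_2$. Applying this at $p_+$ and $p_-$,
$$J_\delta(f)=J_\delta(f_0)+\sum_ja_jJ_\delta(\Psi_{x_j})+O\bigl(nBh/\delta+\sqrt{nh\ln m}\bigr).$$

The first term is centered, with variance
$$2\,\mathbb E\,\langle w,v\rangle^2\,\mathbf 1\bigl[|\langle w,x_i\rangle|\le|\langle w,v\rangle|\tan\delta\bigr]\le C\delta.$$
The proof of Lemma 3.1(a) applies to $\Psi$, so the terms with $j\ne i$ total at most $CB\delta/\Delta$. Finally, $J_\delta(\Psi_{x_i})=\frac2\pi\cos^2\delta$, so the term with $j=i$ is within $B\delta^2$ of $\frac2\pi a_i$. Substituting $h=B\sqrt{2/m}$ completes the proof. ∎
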